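# A counting proof that CDLP equals SDCP+ when the intersection graph is a forest

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choice-based network revenue management is commonly approximated by a linear program, $CDLP$, with one variable for every offer set. Its relaxation $SDCP+$ chooses offer sets separately for each customer segment and links the segments by product cuts. Strauss and Talluri proved that, with all product cuts imposed, the two programs have the same value when the intersection graph of the consideration sets is a forest. Their proof, like the standard proof of the related junction tree theorem, merges the segment solutions one at a time. We give a simpler proof, valid for the same general choice models, that needs neither merging nor an induction on segments. Comparing the number of unknowns with the number of equations shows that every extreme point of the consistency constraints is a single offer set.

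**Keywords:** network revenue management, consideration sets, extreme points, junction trees

## 1 Introduction and literature review

In network revenue management a firm sells products that draw on shared, perishable resources, and it controls demand by choosing which products to offer. Gallego, Iyengar, Phillips, and Dubey [5] and Liu and van Ryzin [9] approximate this problem by the Choice Deterministic Linear Program ($CDLP$). It has exponentially many columns, and generating them is NP-hard when customer segments may consider overlapping sets of products (Bront, Méndez-Díaz, and Vulcano [3]). Talluri [14] introduces a segment-based relaxation, which Meissner, Strauss, and Talluri [10] tighten with product cuts to obtain $SDCP+$.

Strauss and Talluri [12, Proposition 2] prove that $CDLP=SDCP+$ if the intersection graph of the consideration sets is a forest. They remove a leaf segment, apply induction, and restore the leaf by repeatedly merging the weights attached to a maximal subset of the overlap. A journal version appeared as [13]; our comparisons are with the proof in [12].

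A shorter proof can be assembled from classical material. The product cuts say that certain distributions have equal marginals, and Vorob'ev [15] shows that consistent marginals on an acyclic family of sets extend to a joint distribution. The simplest earlier proof that we know follows this route, gluing on one conditional distribution at a time; see Wainwright and Jordan [17] and Atserias and Kolaitis [1]. Kolman and Koutecký [6] and Del Pia and Khajavirad [4, Theorem 4] prove polyhedral versions, also by induction. Savchynskyy [11, Corollary 6.18] treats acyclic graphical models through dual optimality and a labeling built along the tree.

In this paper we replace these constructions by a count. At an extreme point there are at least as many equations as positive variables, and a forest has too few edges to supply that many unless the point is a single offer set.

Counting at extreme points is an old technique. Wagner [16] uses it to show that pure strategies suffice in Markov decision problems, and it underlies the methods of Lau, Ravi, and Singh [7]. Lindgren, Dimakis, and Klivans [8] use rank arguments to describe the fractional vertices of the local polytope of binary pairwise models. Our contribution is the particular count in §3.4, which we have not seen used for this theorem or for Vorob'ev's. The statements we prove are known.

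We set up the model in §2. In §3 we state the two programs and prove the theorem. In §4 we show on an example why the count fails on a cycle, and in §5 we apply it to join forests. In §6 we compare it with the earlier proofs.

## 2 Model and notation

We use the model of [12]. There is a finite set $J$ of products, a horizon $T>0$, and a vector $\vec c_0\ge\vec 0$ of resource capacities. Product $j$ earns $r_j$ and consumes resources according to a 0-1 vector $\vec A_j$.

Segment $l\in\{1,\dots,L\}$ has arrival rate $\lambda_l\ge0$ and consideration set $C_l\subseteq J$. Its customers react only to the offered products in $C_l$. If these form the set $S\subseteq C_l$, a customer buys $j\in S$ with probability $P^l_j(S)$. The probabilities are arbitrary, subject to $\sum_{j\in S}P^l_j(S)\le1$. Expected revenue and consumption are
$$R^l(S)=\sum_{j\in S}r_jP^l_j(S),\qquad \vec Q^l(S)=\sum_{j\in S}\vec A_jP^l_j(S),$$
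so $\vec0\le\vec Q^l(S)\le\vec1$.

Let $w$ be a vector indexed by the subsets of a set $C$. Its *projection* onto $U\subseteq C$ is the vector $w|_U$ given by
$$(w|_U)_V=\sum_{S\subseteq C:\;S\cap U=V}w_S,\qquad V\subseteq U.$$
Projection is linear, preserves the sum of the entries, and satisfies $(w|_U)|_{U'}=w|_{U'}$ for $U'\subseteq U$.

The only result we cite in the proofs is that a nonempty bounded polyhedron is the convex hull of its extreme points [2, Theorem 2.9].

## 3 Approximations

### 3.1 The choice-based program ($CDLP$)

Let $x_S$ be the time for which $S\subseteq J$ is offered.
$$
(CDLP)\qquad
\begin{aligned}
\max\quad&\sum_l\lambda_l\sum_{S\subseteq J}R^l(S\cap C_l)\,x_S\\
\text{s.t.}\quad&\sum_l\lambda_l\sum_{S\subseteq J}\vec Q^l(S\cap C_l)\,x_S\le\vec c_0,\\
&\sum_{S\subseteq J}x_S=T,\qquad x\ge0.
\end{aligned}
$$

### 3.2 The segment-based program ($SDCP+$)

Each segment now has its own vector $w^l$, indexed by the subsets of $C_l$.
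$$
(SDCP+)\qquad
\begin{aligned}
\max\quad&\sum_l\lambda_l\sum_{S\subseteq C_l}R^l(S)\,w^l_S\\
\text{s.t.}\quad&\sum_l\lambda_l\sum_{S\subseteq C_l}\vec Q^l(S)\,w^l_S\le\vec c_0,\\
&\sum_{S\subseteq C_l}w^l_S=T,\qquad w^l\ge0\qquad\forall\,l.
\end{aligned}
$$
The program also imposes, for all $k\ne l$ with $C_k\cap C_l\ne\emptyset$, the *product cuts*
$$\sum_{S:\;V\subseteq S\subseteq C_k}w^k_S=\sum_{S:\;V\subseteq S\subseteq C_l}w^l_S\qquad\forall\,V\subseteq C_k\cap C_l.\tag{1}$$

In [12] the capacity constraint is written with auxiliary vectors $\vec y_l\ge\vec0$, subject to $\lambda_l\sum_S\vec Q^l(S)w^l_S\le\vec y_l\le\lambda_lT\vec1$ and $\sum_l\vec y_l\le\vec c_0$. That form is equivalent to ours: since $\vec0\le\vec Q^l\le\vec1$, one can always take $\vec y_l=\lambda_l\sum_S\vec Q^l(S)w^l_S$.

The following reading of the cuts is the standard uniqueness part of Möbius inversion.

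**Proposition 1.** *Let $U=C_k\cap C_l$. The cuts (1) for the pair $k,l$ hold if and only if $w^k|_U=w^l|_U$.*

*Proof.* Put $d=w^k|_U-w^l|_U$. The cut for $V$ says that $\sum_{V':\,V\subseteq V'\subseteq U}d_{V'}=0$. If $d=0$, every cut holds. Otherwise the cut fails for an inclusion-maximal $V$ with $d_V\neq0$. □

### 3.3 The intersection graph

The *intersection graph* of [12] has a node for each segment and a node for each distinct nonempty set of the form $C_k\cap C_l$ with $k\ne l$. For each such pair, segments $k$ and $l$ are both joined to the node $C_k\cap C_l$.

Every node $v$ thus carries a set $C_v$ of products. A segment node carries its consideration set, and an intersection node $U$ carries $U$ itself.

For any finite graph $G$ whose nodes carry sets $C_v\subseteq J$, let $W(G)$ be the following bounded polyhedron. Its points are the families of nonnegative vectors $w^v=(w^v_S)_{S\subseteq C_v}$ satisfying
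$$\sum_{S\subseteq C_v}w^v_S=T\qquad\text{for each node }v,\tag{2}$$
$$w^u|_{C_u\cap C_v}=w^v|_{C_u\cap C_v}\qquad\text{for each edge }uv.\tag{3}$$
Capacities play no part in $W(G)$.

### 3.4 Equivalence for forests

The idea is visible on a single edge $uv$. Suppose an extreme point has $s_u$ positive weights at $u$ and $s_v$ at $v$. They must be determined by the total weight at $u$ and by the equations (3), of which at most $s_v$ are nontrivial. Hence $s_u+s_v\le1+s_v$, and $s_u=1$. The same cancellation works for a whole forest.

**Claim.** *If $G$ is a forest and $w$ is an extreme point of $W(G)$, then each $w^v$ has exactly one positive entry.*

*Proof.* Let $s_v\ge1$ be the number of positive entries of $w^v$. In (2) and (3), fix at zero all variables that vanish at $w$. This leaves a linear system in $\sum_vs_v$ unknowns. Its only real solution is $w$, because a second solution $w'$ would put both points $w\pm\varepsilon(w'-w)$ in $W(G)$ for small $\varepsilon>0$.

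Choose any root in each tree of $G$. We need (2) only at the roots, since (3) makes the totals at adjacent nodes equal.

Next, take one of the scalar equations in (3) for an edge $uv$. If its two sides are zero at $w$, then by nonnegativity all its variables have been fixed at zero, and we discard it. Otherwise it contains an unknown from $u$ and an unknown from $v$. No unknown occurs in two equations of the same edge, so this edge retains at most $\min(s_u,s_v)$ equations.

Assign each edge to its endpoint farther from the root. Each non-root node receives exactly one edge. A linear system with a unique solution has at least as many equations as unknowns, so
$$\sum_vs_v\;\le\;\sum_{v\text{ a root}}1\;+\sum_{v\text{ not a root}}s_v.\tag{4}$$
Therefore $s_v=1$ at every root, and any node can be chosen as a root. □

**Proposition 2** (Strauss and Talluri [12]). *The programs $CDLP$ and $SDCP+$ have the same optimal value whenever the intersection graph is a forest.*

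*Proof.* If $x$ and $(w^l)$ are related by
$$w^l=x|_{C_l}\qquad\forall\,l,\tag{5}$$
then they have the same total weight, revenue and resource consumption, as one sees by grouping the sets $S\subseteq J$ according to $S\cap C_l$.

Given a feasible $x$, define $(w^l)$ by (5). For $U=C_k\cap C_l$ we have $w^k|_U=x|_U=w^l|_U$, so the cuts hold. Thus $CDLP\le SDCP+$.

Conversely, let $(w^l)$ be feasible for $SDCP+$. It suffices to find $x\ge0$ satisfying (5). Give each intersection node $U$ the vector $w^U=w^l|_U$, where $l$ is an adjacent segment. The choice of $l$ is immaterial by Proposition 1, because any two neighbors $k,l$ of $U$ have $U\subseteq C_k\cap C_l$. We obtain a point $w$ of $W(G)$, where $G$ is the intersection graph.

This point is a convex combination of extreme points of $W(G)$, and (5) is linear. So it is enough to solve (5) with $x\ge 0$ for each extreme point.

By the Claim, an extreme point puts weight $T$ on a single set $S_v\subseteq C_v$ at each node $v$. If $k\ne l$ and $U=C_k\cap C_l\ne\emptyset$, then (3) on the edges $kU$ and $lU$ gives $S_k\cap U=S_U=S_l\cap U$. Hence $S_k\cap C_l\subseteq S_l$ for all $k,l$, and the set $S=S_1\cup\dots\cup S_L$ satisfies $S\cap C_l=S_l$ for every $l$. Putting weight $T$ on $S$ solves (5). □

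The individual extreme points may exceed the capacities. This does no harm, because by (5) the combined solution $x$ consumes exactly what $(w^l)$ consumes.

## 4 An example from the literature

The example of [12, §3.3] shows where the count uses the absence of cycles. It has $T=1$ and three segments, each giving weight $1/2$ to two sets.

| Segment | Consideration set | Sets of weight $1/2$ |
|---|---|---|
| A | $\{1,2,5\}$ | $\{1,2\}$, $\{2,5\}$ |
| B | $\{1,2,3\}$ | $\{2\}$, $\{1,2,3\}$ |
| C | $\{3,4,5\}$ | $\{4\}$, $\{3,5\}$ |

The product cuts hold, but no $x\ge0$ satisfies (5). Product 1 must be offered half of the time. Offering it forces product 3 through segment B, and then product 5 through segment C. Segment A, however, never offers 1 and 5 together.

The intersection graph is a cycle of six nodes, each with $s_v=2$, so there are 12 unknowns. A spanning tree supplies only $1+5\cdot2=11$ equations. The sixth edge supplies two more, and there is no non-root node left to which it can be assigned.

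## 5 Application to join forests

The count also covers the more general structures handled by the gluing proof. A *join forest* is a forest on the segments in which any two segments that consider a product are linked by a path of segments that all consider it. The next statement also follows from Proposition 1 and the theorem of Vorob'ev [15].

**Proposition 3.** *If the consideration sets admit a join forest, then $CDLP$ and $SDCP+$ have the same optimal value.*

*Proof.* Let $G$ be the join forest. Every feasible solution of $SDCP+$ lies in $W(G)$ by Proposition 1; on an edge with empty overlap, (3) only equates the totals. As in Proposition 2, it suffices to solve (5) with $x\ge0$ at an extreme point of $W(G)$.

By the Claim, each segment $l$ then uses a single set $S_l$. By (3), adjacent segments that both consider a product agree on whether to offer it. Following paths, all segments that consider it agree. Hence $S=\bigcup_lS_l$ satisfies $S\cap C_l=S_l$ for every $l$, and weight $T$ on $S$ solves (5). □

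For instance, nested consideration sets $C_1\subseteq\dots\subseteq C_L$, a case also treated in [13], have the path $1,\dots,L$ as a join forest.

## 6 Conclusions

When the intersection graph is a forest, the equality $CDLP=SDCP+$ comes down to inequality (4).

Our proof shares Proposition 1 and the bookkeeping around (5) with the gluing proof. From there, the gluing proof has three further parts:

1. It orders the segments so that each one meets the union of its predecessors inside a single predecessor.
2. It proves a two-block extension lemma, by defining a conditional product, handling zero denominators, and checking both marginals.
3. It applies that lemma inductively along the order.

The proof in [12] has the same outline, with an inner iteration over maximal sets in place of the conditional product.

The count replaces all three parts. It computes no weights, and it uses acyclicity only to match edges with non-root nodes. In exchange, it appeals to the extreme-point description of a polytope, and it shows that the $CDLP$ solution exists without giving a formula for it.
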